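\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}

\title{Linear and nonlinear minimax estimates\\
for boundary value problems with uncertain operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study mean square estimation, in a Hilbert norm, of the whole solution of a
linear boundary value problem (BVP) whose operator is uncertain as well as its
data. The data lie in an ellipsoid. The observation noise may have any law with
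zero mean and bounded mean energy, and all measurable estimates are admitted.

Suppose that the nominal problem is solvable, that the scalars are complex, and
that the equation, the boundary conditions and the observation operator are
perturbed through one unstructured contraction. We prove that an affine estimate
is exactly minimax, although the set of possible solutions may be nonconvex and
unbounded. The same holds on every strictly feasible set given by two Hermitian
quadratic inequalities, one of them convex. It can fail for three.

Over the reals, ellipsoids turn out to be the only bounded closed convex sets on
which affine estimates are minimax for all bounded linear observations and
vector-valued linear targets. One real uncertain boundary coefficient can make
every affine estimate suboptimal.

We also consider filtering with integrated error. For time-invariant systems on
the half-line, with zero initial state and finitely many strictly feasible
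integral quadratic restrictions, a linear time-invariant filter is minimax among
all causal filters. For time-varying observations on a finite interval, a
nonlinear filter can be strictly better than all affine ones.
\end{abstract}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Guaranteed estimation of the states of differential systems goes back to
Krasovskii \cite{Kra} and Kurzhanskii \cite{Kur}. Nakonechnyi, Podlipenko and
Shestopalov \cite{NPS} developed it for BVPs in the following form. A function
$\varphi$ satisfies
$$
L\varphi=f,\qquad B_j(\varphi)=\alpha_j,\quad j=1,\dots,m,
$$
the data $(f,\alpha)$ range over an ellipsoid, and one observes
$y=C\varphi+\eta$, where $M\eta=0$ and $M\|\eta\|^2\le1$. Here $M$ is
expectation. For a linear functional of $\varphi$ they find the affine estimate
with the least maximal mean square error.

Two assumptions are built into this theory: the operators are known exactly, and
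only affine estimates compete. We drop the first and ask whether the second costs
anything when the whole solution is estimated. An uncertain operator makes the
set of possible solutions nonconvex in general, so there is no evident reason for
affine estimates to be optimal.

For known operators the question has a long history. With one quadratic bound on
the data and one on a deterministic error, linear methods are optimal by the
theorem of Melkman and Micchelli \cite{MM}. In Gaussian noise they are
asymptotically optimal on suitable ellipsoids \cite{Pin}, optimal within a
constant for functionals \cite{Don}, and optimal within logarithmic factors on a
wide class of convex sets \cite{JN}. When only means and variances of the errors
are restricted, exact optimality was proved for problems of diagonal type by
Krivosheev \cite{Kri} and Osipenko \cite{Osi}; see also \cite{HL,Wil,MO}.
For uncertain operators, robust linear estimates and filters are constructed in
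\cite{EBN,PS}. We know of no published theorem asserting that such estimates have
the least maximal mean square error among all estimates.

Our first result is a theorem of this kind. In a complex space, an affine estimate
is exactly minimax on any strictly feasible set defined by two quadratic
inequalities, one of them convex (Theorem~\ref{main}). The minimax error is the
value of a convex problem. This covers complex BVPs of order $n$ with one
unstructured norm-bounded perturbation (Theorem~\ref{bvp}). The nominal problem
must be solvable, but the perturbation need not be small and may cause resonance.

The second result shows that the real case is rigid. A bounded closed convex set
in a real Hilbert space admits affine minimax estimates in all bounded linear
problems only if it is an ellipsoid (Theorem~\ref{rigid}). For every other such
set we exhibit two observations and two functionals for which a nonlinear
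estimate is strictly better. The same argument shows that a third complex
restriction cannot be allowed.

The last section deals with causal estimates and integrated error. For
time-invariant systems on the half-line, starting from rest, linear filters are
minimax under any finite number of strictly feasible integral quadratic
restrictions (Theorem~\ref{stat}). A second-order example with time-varying
observations shows that on a finite interval they need not be, even when the
operator is known (Theorem~\ref{causal}).

Several devices are borrowed. The random truncation in Section~3 comes from
\cite{Kri,Osi}, where it is applied to independent signs. Here it is applied to a
martingale that keeps both restrictions nonrandom, and identity \eqref{energy}
shows that the conditional noise energy is then nonrandom too. That a complex
phase pays for one more quadratic restriction is familiar from the $S$-procedure
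\cite{FY} and from Chebyshev centers \cite{BE}. The proof of Theorem~\ref{stat}
combines the distant shifts of Megretski and Treil \cite{MT} with Gaussian priors
as in \cite{Pin}.

\section{Preliminaries and auxiliary results}

The scalar field $\K$ is $\R$ or $\mathbb C$, and Hilbert spaces are separable.
We write $\Sp$ for the trace and $vv^*$ for the operator $h\mapsto(h,v)v$.
A \emph{quadratic function} on a vector space $\X$ is a real function
$$
q(x)=Q(x,x)+2\re l(x)+q(0),
$$
where $Q$ is a Hermitian form (symmetric if $\K=\R$) and $l$ is linear. It is
convex if $Q\ge0$.

We use two classical results in the following form.

\emph{Minimax theorem} \cite{Sion}. Let $\Phi(a,b)$ be continuous, convex in $a$
on a normed space, and affine in $b$ on a finite-dimensional compact convex set.
Then $\inf_a\max_b\Phi=\max_b\inf_a\Phi$.

\emph{John's theorem} \cite{John}. If the unit disc is the ellipse of least area
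containing a planar convex body, then the points of the body on the unit circle
carry a probability law with zero mean and covariance $I/2$.

\begin{lemma}\label{mart}
Let $q_1,q_2$ be quadratic functions on a complex space, or let $q_1$ be a single
quadratic function on a real space. Let $\bar x,x_1,\dots,x_s$ be vectors with
$Q_1(x_i,x_i)>0$. There are finitely valued random scalars $\xi_1,\dots,\xi_s$
such that
$$
M(\xi_i\mid\xi_1,\dots,\xi_{i-1})=0,\qquad
M(|\xi_i|^2\mid\xi_1,\dots,\xi_{i-1})=1,
$$
and, for $u_l=\sum_{i\le l}\xi_ix_i$, all the numbers $q_j(\bar x+u_l)$ are
nonrandom.
\end{lemma}

\begin{proof}
Suppose that $\xi_1,\dots,\xi_{l-1}$ have been chosen, and put
$u=\bar x+u_{l-1}$. Then
$$
q_j(u+tx_l)-q_j(u)=a_j|t|^2+2\re(b_jt),
$$
where $a_j=Q_j(x_l,x_l)$ is nonrandom, $a_1>0$, and $b_j$ depends on $u$. In the
complex case choose $|\omega|=1$ with $\re((a_1b_2-a_2b_1)\omega)=0$. In the real
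case let $\omega=1$. Put $\mu=\re(b_1\omega)/a_1$. For real $\tau$ and each $j$,
$$
q_j(u+\omega\tau x_l)-q_j(u)=a_j(\tau^2+2\mu\tau).
$$
The roots of $\tau^2+2\mu\tau=1$ have opposite signs, so they carry a law with
zero mean. By the equation itself, this law has second moment $1$. Draw $\tau$
from it and set $\xi_l=\omega\tau$. Then $q_j$ increases by exactly $a_j$.
\end{proof}

\begin{lemma}\label{diag}
Let $C:U\to W$ be a linear map of finite-dimensional Hilbert spaces, and let
$X\ge0$ and $Y\ge0$ act in $U$ and $W$. There are linearly independent systems
$x_1,\dots,x_s\in U$ and $v_1,\dots,v_{s'}\in W$, an index $r\le\min(s,s')$, and
numbers $\nu_i\ge0$ with $\nu_1\le\dots\le\nu_r$, such that
$$
X=\sum_{i\le s}x_ix_i^*,\qquad Y=\sum_{i\le s'}\nu_iv_iv_i^*,\qquad
Cx_i=v_i\ \ (i\le r),\qquad Cx_i=0\ \ (i>r).
$$
\end{lemma}

\begin{proof}
Two nonnegative matrices can be diagonalized by one congruence. After scaling and
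ordering, this gives $CXC^*=\sum_{i\le r}v_iv_i^*$ and the stated form of $Y$.
Write $X=FF^*$ with $F:\K^s\to U$ injective; then $r\le s$. The matrices $CF$ and
$F'=[v_1,\dots,v_r,0,\dots,0]$, with $s$ columns each, satisfy
$(CF)(CF)^*=F'F'^*$. Hence $CFO=F'$ for a unitary $O$. Take for $x_i$ the columns
of $FO$.
\end{proof}

\section{Statement of the estimation problem and its reduction to
finite-dimensional problems}

Let $\X$ be a vector space, let $H_0$ and $Z$ be Hilbert spaces, and let
$C:\X\to H_0$ and $\Lambda:\X\to Z$ be linear. An unknown element $x$ belongs to
a given set $G\subset\X$. We have to estimate $\Lambda x$ from
\begin{equation}\label{obs}
y=Cx+\eta,\qquad \eta\in V,
\end{equation}
where $V$ consists of the random elements of $H_0$, with arbitrary laws, such that
$M\eta=0$ and $M\|\eta\|^2\le1$. A weight in this bound, as in \cite{NPS}, is
absorbed into the norm of $H_0$. A bound $\delta^2$ in place of $1$ is removed by
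scaling.

An \emph{estimate} is any Borel map $g:H_0\to Z$. Put
$$
\sigma^2(g)=\sup_{x\in G,\ \eta\in V}M\|\Lambda x-g(Cx+\eta)\|^2,\qquad
\sigma^2=\inf_g\sigma^2(g).
$$
We call $\sigma$ the \emph{minimax error}, and we call $g$ \emph{minimax} if
$\sigma(g)=\sigma$. As in \cite{NPS}, the supremum is over pairs, so the worst law
of the noise may depend on $x$. An estimate is \emph{affine} if $g(y)=Ky+c$ with
$K$ a bounded linear operator. In that case
\begin{equation}\label{affrisk}
\sigma^2(g)=\sup_{x\in G}\|\Lambda x-KCx-c\|^2+\|K\|^2 .
\end{equation}

In the positive results $G$ is given by quadratic functions and is strictly
feasible:
\begin{equation}\label{G}
G=\{x:\ q_j(x)\le0,\ j=1,\dots,k\},\qquad
\max_jq_j(x^0)<0\ \text{ for some }x^0\in\X .
\end{equation}
By \eqref{affrisk}, an affine estimate has $\sigma^2(g)\le\gamma$ whenever there
are $\lambda_j\ge0$ such that
\begin{equation}\label{cert}
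\|\Lambda x-KCx-c\|^2+\|K\|^2\le\gamma+\sum_{j=1}^k\lambda_jq_j(x)
\qquad\text{for all }x\in\X .
\end{equation}
This condition is convex in $(K,c,\lambda,\gamma)$. Call a finitely supported
probability law $\pi$ on $\X$ a \emph{test law} if $M_\pi q_j<0$ for all $j$.

\begin{lemma}\label{red}
Assume \eqref{G}, and let $\gamma<\infty$. Suppose that for every finite family of
test laws, every finite-dimensional $W\subset H_0$ and every $\varepsilon>0$,
some affine estimate satisfies
\begin{equation}\label{local}
M_\pi\|\Lambda x-KCx-c\|^2+\|K|_W\|^2\le\gamma+\varepsilon
\end{equation}
for all $\pi$ in the family. Then \eqref{cert} has a solution in which $(K,c)$ is
a pointwise weak limit of these estimates.
\end{lemma}

\begin{proof}
The triples (family, $W$, $\varepsilon$) form a directed set. For each
$h\in H_0$ we eventually have $\|Kh\|^2\le(\gamma+1)\|h\|^2$. The unit mass at
$x^0$ is a test law, so $c$ is eventually bounded too. Along an ultrafilter
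containing the tails, $c$ and every $Kh$ converge weakly. The limit operator is
linear and bounded. From now on $(K,c)$ denotes the limit.

Put $\rho(x)=\|\Lambda x-KCx-c\|^2+\|K\|^2-\gamma$. Weak lower semicontinuity of
the norm gives $M_\pi\rho\le0$ for all test laws. Thus the convex hull of the
points $(\rho(x),q_1(x),\dots,q_k(x))$ misses the open cone
$\{t_0>0,\ t_1<0,\dots,t_k<0\}$. Separation yields nonnegative numbers
$\lambda_0,\dots,\lambda_k$, not all zero, with
$\lambda_0\rho\le\sum_{j\ge1}\lambda_jq_j$. Substituting $x^0$ shows that
$\lambda_0>0$, and division by $\lambda_0$ gives \eqref{cert}.
\end{proof}

\section{Representation of minimax estimates and estimation errors under two
quadratic restrictions}

\begin{theorem}\label{main}
Let $\K=\mathbb C$, let $G$ satisfy \eqref{G} with $k=2$, and let $q_1$ be convex.
For any linear $C$ and $\Lambda$ there is an affine minimax estimate. If
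$\sigma<\infty$, then $\sigma^2$ is the least $\gamma$ for which \eqref{cert} is
solvable, and every solution with $\gamma=\sigma^2$ gives a minimax estimate
$Ky+c$.

The same statements hold for $\K=\R$ if $k=1$ and $q_1$ is convex.
\end{theorem}

\begin{proof}
If $\sigma=\infty$, every estimate is minimax. Otherwise it suffices to verify the
hypothesis of Lemma~\ref{red} with $\gamma=\sigma^2$.

Fix a nonempty finite family of test laws and a subspace $W$. Let $U$ be the span
of the supports, with any inner product, and enlarge $W$ so that it contains
$CU$. Add to $q_1$ a positive multiple of $\|x\|^2$, so small that our laws remain
test laws. Now $Q_1$ is positive definite on $U$, and points of $U$ satisfying
the new restrictions belong to $G$.

\emph{Step 1. A saddle point.} Consider the pairs $(Mx,Mxx^*)$ of moments of laws
on $U$ with $Mq_j\le0$ for all $j$. They form a convex set, which is compact
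because $Q_1>0$. Consider also operators $Y\ge0$ on $W$ with $\Sp Y\le1$. For
$K:W\to\Lambda U$ and $c\in\Lambda U$ put
$$
R=\Lambda-KC,\qquad \Phi=M\|Rx-c\|^2+\Sp KYK^* .
$$
This function is convex in $(K,c)$ and affine in the moments and $Y$. Its maximum
over the latter is coercive in $(K,c)$. By the minimax theorem there is a saddle
point. Denote its value by $\Phi_0$, its mean by $\bar x$ and its covariance by
$X$. With $K$ extended by zero on $W^\perp$, the left side of \eqref{local} is at
most $\Phi_0$. It remains to prove that $\Phi_0\le\sigma^2$.

Minimality in $(K,c)$ is equivalent to
\begin{equation}\label{normal}
c=R\bar x,\qquad RXC^*=KY .
\end{equation}
Put $\beta=\|K\|$. If $\beta=0$, we replace $Y$ by $0$, which leaves a saddle
point. In either case, maximality in $Y$ gives
\begin{equation}\label{iso}
K^*Kv=\beta^2v\qquad\text{for }v\text{ in the range of }Y .
\end{equation}
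Maximality in the moments gives real numbers $\mu_j$ such that
\begin{equation}\label{span}
\|Ru\|^2=\mu_0+\sum_{j=1}^k\mu_jq_j(\bar x+u)\qquad
\text{for }u\text{ in the range }U_0\text{ of }X .
\end{equation}
To see this, regard the moments as a linear functional on the real space of
quadratic functions on $\bar x+U_0$. Since $X$ is positive definite on $U_0$,
every nearby functional that equals $1$ on the constant $1$ also comes from a
law. If \eqref{span} failed, a small change of the functional would preserve all
$Mq_j$ and increase $M\|R(x-\bar x)\|^2=M\|Rx-c\|^2$.

Apply Lemma~\ref{diag} to $X$ and $Y$. The second equality in \eqref{normal}
becomes $\sum_{i\le r}Rx_i\,v_i^*=\sum_i\nu_iKv_i\,v_i^*$. The $v_i$ are linearly
independent, so
\begin{equation}\label{coord}
Rx_i=\nu_iKv_i,\quad \Lambda x_i=(1+\nu_i)Kv_i\quad(i\le r),\qquad
\nu_iKv_i=0\quad(i>r).
\end{equation}

\emph{Step 2. Random data and noise.} Take $\xi=(\xi_1,\dots,\xi_s)$ and $u_l$
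from Lemma~\ref{mart}, and put $x=\bar x+u_s$. This vector has mean $\bar x$ and
covariance $X$. Each $q_j(x)$ is nonrandom and therefore equals its mean, which
is nonpositive. Thus every value of $x$ lies in $G$.

The numbers $p_i=(1+\nu_i)^{-1}$, $i\le r$, do not increase. Let
$\kappa\in\{0,\dots,r\}$ be independent of $\xi$, with $P(\kappa\ge i)=p_i$.
Define
$$
\theta_i=p_i^{-1}\mathbf 1_{\{\kappa\ge i\}}-1,\qquad
\eta=\sum_{i\le r}\theta_i\xi_iv_i .
$$
Then $M\theta_i=0$ and $M\theta_i\theta_j=\nu_{\min(i,j)}$. In particular
$M(\eta\mid\xi)=0$.

\emph{Step 3. The noise is admissible for every value of $\xi$.} Let
$J=\{i\le r:\nu_i>0\}$. For $i\le r$ outside $J$ we have $\theta_i=0$ and
$Rx_i=0$. If $J$ is empty, then $\eta=0$. Otherwise $\beta>0$, and \eqref{iso},
\eqref{coord} give
$$
(v_i,v_j)=\frac{(Rx_i,Rx_j)}{\beta^2\nu_i\nu_j},\qquad i,j\in J .
$$
Set $d_l=\nu_l^{-1}-\nu_{l+1}^{-1}$ for $l\in J$, $l<r$, and $d_r=\nu_r^{-1}$.
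Then
$$
\frac{\nu_{\min(i,j)}}{\nu_i\nu_j}=\frac1{\nu_{\max(i,j)}}
=\sum_{l=\max(i,j)}^rd_l ,
$$
and consequently
\begin{equation}\label{energy}
M(\|\eta\|^2\mid\xi)=\sum_{i,j\in J}\nu_{\min(i,j)}\,\xi_i\bar\xi_j\,(v_i,v_j)
=\frac1{\beta^2}\sum_{l\in J}d_l\|Ru_l\|^2 .
\end{equation}
By \eqref{span} and Lemma~\ref{mart}, every $\|Ru_l\|^2$ is nonrandom. So the left
side of \eqref{energy} equals its mean, which is
$\sum_{i\le r}\nu_i\|v_i\|^2\le\Sp Y\le1$. Given $\xi$, the noise therefore
belongs to $V$. Averaging over $\xi$, we obtain for every estimate $g$
\begin{equation}\label{avg}
\sigma^2(g)\ge M\|\Lambda x-g(y)\|^2,\qquad y=Cx+\eta .
\end{equation}

\emph{Step 4. The affine estimate is a conditional expectation.} By construction,
$y=C\bar x+\sum_{i\le\kappa}p_i^{-1}\xi_iv_i$. This is a function of
$(\kappa,\xi_1,\dots,\xi_\kappa)$. By \eqref{normal}, \eqref{coord} and the
martingale property,
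$$
Ky+c=\Lambda\bar x+\sum_{i\le\kappa}\xi_i\Lambda x_i
=M(\Lambda x\mid\kappa,\xi_1,\dots,\xi_\kappa).
$$
Hence the right side of \eqref{avg} is at least
$$
M\|\Lambda x-Ky-c\|^2=M\|Rx-c\|^2+\sum_{i\le r}\nu_i\|Kv_i\|^2=\Phi_0 .
$$
The last equality uses $\nu_iKv_i=0$ for $i>r$. The theorem is proved.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let $\sigma<\infty$. There are
$\lambda_j\ge0$ such that the set $\{\sum_j\lambda_jq_j\le0\}$ is convex, contains
$G$, and has the same minimax error as $G$.
\end{corollary}

\begin{proof}
Take a solution of \eqref{cert} with $\gamma=\sigma^2$. The quadratic function
$\sum_j\lambda_jq_j$ is bounded below, hence convex. On the enlarged set the
estimate $Ky+c$ still has error at most $\sigma$.
\end{proof}

\section{Minimax estimation of solutions to boundary value problems of order $n$
with uncertain operators}

We use the complex setting of \cite[Section 7]{NPS}. On $W_2^n(a,b)$ let
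$L\varphi=p_0\varphi^{(n)}+\dots+p_n\varphi$, with continuous coefficients. Let
$B_1,\dots,B_m$ be linear forms in the vector
$$
\partial\varphi=(\varphi(a),\dots,\varphi^{(n-1)}(a),
\varphi(b),\dots,\varphi^{(n-1)}(b)),
$$
and put $A_B\varphi=(L\varphi;B_1(\varphi),\dots,B_m(\varphi))
\in\mathcal H=L^2(a,b)\times\mathbb C^m$. The uncertain BVP and its observation are
\begin{equation}\label{unc}
(A_B+D_1\Delta N)\varphi=F,\qquad y=(C_0+D_2\Delta N)\varphi+\eta ,
\end{equation}
\begin{equation}\label{uncset}
\|\Delta\|\le1,\qquad (\mathcal Q(F-F^{(0)}),F-F^{(0)})\le1,\qquad\eta\in V .
\end{equation}
Here $\Delta:H_1\to H_2$ is an unknown complex linear operator between given
Hilbert spaces. The element $F^{(0)}$ and the bounded operators
$N:W_2^n\to H_1$, $C_0:W_2^n\to H_0$, $D_1:H_2\to\mathcal H$, $D_2:H_2\to H_0$
and $\mathcal Q\ge0$ are known. We estimate $\Lambda_0(\varphi,F)$, where
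$\Lambda_0$ is a linear map into a Hilbert space. It may be $\varphi$ itself, a
derivative, a vector of point values, or the data. The error is maximized over
all $\Delta$, $F$, $\varphi$, $\eta$ satisfying \eqref{unc}, \eqref{uncset}.

\begin{theorem}\label{bvp}
Let $N\ne0$, and let the nominal problem $A_B\varphi=F^{(0)}$ have a solution.
Then the complex problem \eqref{unc}, \eqref{uncset} has an affine estimate that
is minimax among all estimates. If $\sigma<\infty$, then $\sigma^2$ is the least
$\gamma$ for which \eqref{cert} is solvable, where
$x=(\varphi,w)\in W_2^n\times H_2$, $F=A_B\varphi+D_1w$, and
\begin{gather*}
Cx=C_0\varphi+D_2w,\qquad \Lambda x=\Lambda_0(\varphi,F),\\
q_1(x)=(\mathcal Q(F-F^{(0)}),F-F^{(0)})-1,\qquad
q_2(x)=\|w\|^2-\|N\varphi\|^2 .
\end{gather*}
\end{theorem}

\begin{proof}
A contraction $\Delta$ with $w=\Delta N\varphi$ exists if and only if
$\|w\|\le\|N\varphi\|$; it can be taken of rank at most one. So the possible
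pairs $(\varphi,w)$ form exactly the set $\{q_1\le0,\ q_2\le0\}$, and $q_1$ is
convex. Arbitrarily near a nominal solution there is a $\varphi$ with
$N\varphi\ne0$, and then $(\varphi,0)$ is strictly feasible. Apply
Theorem~\ref{main}.
\end{proof}

As an example, take $N\varphi=\varepsilon\,\partial\varphi$, $H_2=\mathbb C^m$,
$D_1w=(0;w)$ and $D_2=0$. Then the matrix of coefficients of the boundary
conditions is known to within $\varepsilon$ in the spectral norm. With
$N\varphi=\varepsilon\varphi$, $H_1=H_2=L^2$ and $D_1w=(w;0)$, the operator $L$ is
known up to an arbitrary operator of norm $\varepsilon$ in $L^2$. In neither case
need the perturbed problems be uniquely solvable. The theorem does not cover
structured classes of perturbations, such as multiplication operators alone.

\section{Sets on which nonlinear estimates are better}

In the two lemmas below $Z=H_0$, and the noise bound is
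$M\|\eta\|^2\le\delta^2$. The estimate to be improved is $y$ itself.

\begin{lemma}\label{pert}
Let $G$ be a compact set in a finite-dimensional space,
$\rho(x)=\|\Lambda x-Cx\|^2$ and $\rho^*=\max_G\rho$. Let $h:H_0\to H_0$ be
Lipschitz. Suppose that for all $x\in G$ and all admissible $\eta$
\begin{equation}\label{gain}
M\re(\Lambda x-y,h(y))\ge\psi(x)+\theta(\delta^2-M\|\eta\|^2),
\end{equation}
where $\theta\in\R$, and $\psi$ is continuous and positive on
$\{x\in G:\rho(x)=\rho^*\}$. Then $g(y)=y+\varepsilon h(y)$ satisfies
$\sigma^2(g)<\rho^*+\delta^2$ for small $\varepsilon>0$.
\end{lemma}

\begin{proof}
The quantity $M\|h(y)\|^2$ is bounded uniformly. Expanding the square, we bound
the mean square error of $g$ by
$$
\rho(x)-2\varepsilon\psi(x)+\delta^2
-(1+2\varepsilon\theta)(\delta^2-M\|\eta\|^2)+O(\varepsilon^2).
$$
For small $\varepsilon$ we have $1+2\varepsilon\theta>0$. By compactness there is
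$c_0>0$ such that at each point of $G$ either $\psi\ge c_0$ or
$\rho\le\rho^*-c_0$. The bound is therefore at most
$\rho^*+\delta^2-2c_0\varepsilon+O(\varepsilon^2)$.
\end{proof}

\begin{lemma}\label{obst}
Let $G$ be a compact subset of the unit ball of $\K^2$, let $G_1$ be its
intersection with the unit sphere, and let $X>0$. Suppose that the family $\Pi$
of laws on $G_1$ with zero mean and covariance $X$ is nonempty. Let $\mathcal P$
be a closed convex set carrying every $\pi\in\Pi$. Let $\Theta$ be a matrix with
distinct eigenvalues in $(0,1)$, such that $\Theta X=X\Theta^*$ and
$$
\pi\{x:\Theta x\notin\mathcal P\}>0\qquad\text{for every }\pi\in\Pi .
$$
Put $\Lambda=(I-\Theta)^{-1}$, $C=\Lambda\Theta$ and $\delta^2=\Sp CX$. Then some
Lipschitz estimate has smaller error on $G$ than the best affine estimate.
\end{lemma}

\begin{proof}
We have $\Lambda-C=I$, so $\Lambda x-y=x-\eta$, and the estimate $y$ has squared
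error $1+\delta^2$. The matrix $X^{-1/2}\Theta X^{1/2}$ is Hermitian, so
$CX=XC^*>0$. Let $x$ have a law from $\Pi$, and let $\eta$ be independent of $x$
with zero mean and covariance $CX$. Then $x-\eta$ has zero mean and
$M(x-\eta)y^*=XC^*-CX=0$. Thus no affine estimate has average squared error below
$1+\delta^2$. It remains to find $h$ for Lemma~\ref{pert}.

Let $p$ be the nearest point map onto $\mathcal P$, and let $d$ be the distance to
$\mathcal P$. Put $u=\Lambda^{-1}y$ and $h_0(y)=(\Lambda^*)^{-1}(p(u)-u)$. Since
$\re(p(x)-p(u),p(u)-u)\ge0$,
$$
\re(\Lambda x-y,h_0(y))=\re(x-u,p(u)-u)\ge d(u)^2-d(x)d(u)
\ge\tfrac12\bigl(d(u)^2-d(x)^2\bigr).
$$
For fixed $x$ we have $Mu=\Theta x$, and $d^2$ is convex. Hence $h_0$ satisfies
inequality \eqref{gain} with $\theta=0$ and with
$$
\psi_0(x)=\tfrac12\bigl(d(\Theta x)^2-d(x)^2\bigr)
$$
in place of $\psi$. Next let $h_1(y)=\theta y+Jy+e$, where $\theta\in\R$,
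$J^*=-J$ and $e\in\K^2$. For $h_1$, \eqref{gain} is an equality with
$$
\psi_1(x)=\re(x,(\theta I+J)Cx+e)-\theta\delta^2 .
$$
It suffices to choose $\theta,J,e$ so that $\psi_0+\psi_1>0$ on $G_1$, and to take
$h=h_0+h_1$.

Suppose this is impossible. The functions $\psi_1$ form a real linear space. By
separation in the space of continuous functions on $G_1$, there is a law $\pi$ on
$G_1$ with $M_\pi\psi_0\le0$ and $M_\pi\psi_1=0$ for all $\theta,J,e$. Thus $\pi$
has zero mean, and its covariance $X'$ satisfies
\begin{equation}\label{three}
CX'=X'C^*,\qquad \Sp CX'=\delta^2,\qquad\Sp X'=1 .
\end{equation}
The matrix $C$ has distinct real eigenvalues $c_1,c_2$ with unit eigenvectors
$e_1,e_2$. Write $X'=\sum a_{ij}e_ie_j^*$. Then \eqref{three} says that
$a_{12}=a_{21}=0$, $c_1a_{11}+c_2a_{22}=\delta^2$ and $a_{11}+a_{22}=1$. These
equations have only one solution. Since $X$ satisfies \eqref{three}, we get
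$X'=X$. So $\pi\in\Pi$ and $M_\pi\psi_0=\frac12M_\pi d(\Theta x)^2>0$, a
contradiction.
\end{proof}

By an \emph{ellipsoid} we mean a continuous affine image of the closed unit ball
of a Hilbert space. Degenerate ellipsoids are included.

\begin{theorem}\label{rigid}
A nonempty bounded closed convex set in a real Hilbert space has an affine
minimax estimate for all bounded $C$ and $\Lambda$ if and only if it is an
ellipsoid. Moreover, let $G$ be any nonempty bounded set in this space whose
closed convex hull is not an ellipsoid. Then there are bounded $C$ and $\Lambda$,
both with values in $\R^2$, for which a Lipschitz estimate has smaller error than
the best affine estimate.
\end{theorem}

\begin{proof}
For an ellipsoid, translate and apply the real case of Theorem~\ref{main} to the
unit ball. We prove the last assertion. By \eqref{affrisk}, passing to the closed
convex hull does not change the error of an affine estimate, and it cannot
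decrease the error of any other. So let $G$ be closed and convex.

Suppose first that every image of $G$ under a bounded linear map into $\R^2$ is a
possibly degenerate ellipse. On each plane, the support function of $G$ is then a
linear function plus the square root of a nonnegative quadratic form. Its odd
part is therefore a bounded linear functional. Its even part is a bounded
seminorm satisfying the parallelogram law. This makes $G$ an ellipsoid, contrary
to the assumption.

Hence some planar image of $G$ is a convex body other than an ellipse; it is
compact because $G$ is weakly compact. We let $C$ and $\Lambda$ factor through
this image, and so assume $G\subset\R^2$. After an affine change of variables,
the ellipse of least area containing $G$ is the unit disc. Some unit vector $w$
does not belong to $G_1$, since $G$ is not the disc.

Put $X_t=(1-t)I/2+t\,ww^*$. Consider those $t\in[0,1]$ for which $G_1$ carries a
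law with zero mean and covariance $X_t$. They form a closed set, and John's
theorem shows that it contains $0$. It does not contain $1$, because such a law
would charge $w$. Let $X=X_t$ for the largest of these $t$. Then $X>0$.

We claim that the corresponding family $\Pi$ consists of one finitely supported
law. On the circle, the mean and the second moments amount to the expectation of
$(\cos\vartheta,\sin\vartheta,\cos2\vartheta,\sin2\vartheta)$. For laws on $G_1$
these expectations form a compact convex set in $\R^4$. By the maximality of $t$,
our point lies on its boundary. A supporting hyperplane gives a nonconstant
trigonometric polynomial of degree at most $2$ that is nonnegative on $G_1$ and
has zero mean under each $\pi\in\Pi$. All these laws are thus carried by its
zeros, of which there are at most four. Trigonometric polynomials of degree $2$
interpolate any values at four points, so the moments determine the weights. The
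claim follows.

Let $\mathcal P$ be the convex hull of the support of this law, and let $u$ be a
vertex of the polygon $\mathcal P$. Give the plane the inner product
$(X^{-1}\cdot,\cdot)$. The orthogonal projections of $u$ onto the lines through
$0$ fill the circle with diameter $[0,u]$. A circle through a vertex of a polygon
cannot lie in the polygon. So $\Theta_0u\notin\mathcal P$ for one of these
projections $\Theta_0$. For small $\varepsilon>0$ the matrix
$\Theta=(1-2\varepsilon)\Theta_0+\varepsilon I$ has eigenvalues $\varepsilon$ and
$1-\varepsilon$, satisfies $\Theta X=X\Theta^*$, and maps $u$ outside
$\mathcal P$. Lemma~\ref{obst} completes the proof.
\end{proof}

As an example, consider the real BVP
$$
\varphi''=f\ \text{ on }(0,1),\qquad\varphi(0)=\alpha_1,\qquad
\varphi(1)+\Delta\varphi(0)=\alpha_2,
$$
where $|\Delta|\le1$ and $\|f\|^2+|\alpha_1|^2+|\alpha_2|^2\le1$. Its solutions
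form a bounded set in $W_2^2$. The pairs $(\varphi(0),\varphi(1))$ fill the set
$\{|s|\le1,\ |t|\le|s|+\sqrt{1-s^2}\}$. The convex hull of this set has the
segment $\{1\}\times[-1,1]$ on its boundary, so it is not an ellipse. By
Theorem~\ref{rigid}, for suitable $C$ and $\Lambda$ no affine estimate is minimax.
In the complex version of the same problem an affine estimate is always minimax,
by Theorem~\ref{bvp}.

\begin{proposition}
The conclusion of Theorem~\ref{main} can fail for $\K=\mathbb C$ and $k=3$.
\end{proposition}

\begin{proof}
The set $G=\{x\in\mathbb C^2:\|x\|\le1,\ \re x_1\bar x_2\le0,\
\im x_1\bar x_2\le0\}$ is strictly feasible. Take $X=I/2$. The family $\Pi$ is
nonempty. Each of its laws satisfies $x_1\bar x_2=0$ almost surely and gives mass
$1/2$ to each coordinate axis. Lemma~\ref{obst} applies with
$$
\mathcal P=\{|x_1|+|x_2|\le1\},\qquad
\Theta=\begin{pmatrix}4/5&1/4\\1/4&1/5\end{pmatrix},
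$$
since $0<\Theta<I$, the eigenvalues are distinct, and $4/5+1/4>1$.
\end{proof}

\section{Minimax filtering with integrated error}

In this section the scalars are real, and $H_0$ and $Z$ are $L^2$ spaces of
vector-functions of time. Let $P_t$ be multiplication by the indicator of
$(0,t)$. A \emph{filter} is an estimate with $P_tg(y)=P_tg(P_ty)$ for all $t$ and
$y$. Defining $g(y)(t)$ as the limit of averages over $(t-1/n,t)$, and as zero
where there is no limit, we may regard it as a Borel function of $(t,P_ty)$. The
infimum defining $\sigma$ is now taken over filters.

\subsection{Time-invariant systems on the half-line}

Let $S_\tau$ be the right shift in $L^2(0,\infty)$, with zero values on
$(0,\tau)$. Let $\X\subset L^2(0,\infty)^d$ be a linear subspace invariant under
all $S_\tau$. Let $C$ and $\Lambda$ be multiplications by constant matrices, and
let
\begin{equation}\label{iqc}
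q_j(x)=\int_0^\infty(Q_jx(t),x(t))\,dt-b_j,\qquad j=1,\dots,k,
\end{equation}
where the $Q_j$ are arbitrary constant symmetric matrices.

For example, $\X$ may consist of the square integrable collections
$(\varphi,f,w_2,\dots,w_k)$ with
$$
\varphi'+A\varphi=f+\sum_{j\ge2}D_jw_j,\qquad\varphi(0)=0,
$$
and the restrictions may be $\|f\|\le1$ and $\|w_j\|\le\|N_j\varphi\|$. They say
that $w_j=\Delta_jN_j\varphi$ for separate contractions $\Delta_j$ of $L^2$
spaces, which are not required to be causal. If all $N_j\ne0$, strict feasibility
follows by taking $w_j=0$ and a suitable small $\varphi$.

\begin{theorem}\label{stat}
Let $\X$, $C$, $\Lambda$ be as above, and let the functions \eqref{iqc} satisfy
\eqref{G}, with any finite $k$. Then some bounded linear filter commuting with
all $S_\tau$ is minimax among all filters.
\end{theorem}

\begin{proof}
We may assume $\sigma<\infty$. We verify \eqref{local} with $\gamma=\sigma^2$,
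$c=0$ and causal $K$. These properties survive weak limits, so Lemma~\ref{red}
will give a linear minimax filter.

Let $X$ range over the convex hull of the operators $M_\pi xx^*$ of the given test
laws, and let $Y\ge0$ act in $W$ with $\Sp Y\le1$. Let $x,\eta$ be independent
centered Gaussian elements with covariances $X,Y$, and put $y=Cx+\eta$. Then
$x\in\X$ and $Mq_j(x)<0$. By the minimax theorem it is enough to prove, for each
such pair $X,Y$, that
\begin{equation}\label{goal}
\inf_{K\text{ causal}}M\|\Lambda x-Ky\|^2\le\sigma^2 .
\end{equation}
Put
$$
e(t)=\Lambda x(t)-M(\Lambda x(t)\mid P_ty),\qquad
\Gamma=\int_0^\infty M|e(t)|^2dt .
$$

The left side of \eqref{goal} is at most $\Gamma$. Indeed, $y$ lies in a
finite-dimensional space, on which the kernels of $P_t$ decrease with $t$. So
finitely many points $0=t_0<t_1<\cdots$ divide the half-line into open intervals
on each of which the $\sigma$-field generated by $P_ty$ is constant. The
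conditional expectation $M(\Lambda x\mid P_{t_i+\varepsilon}y)$ is a linear
operator of finite rank applied to $P_{t_i+\varepsilon}y$. Use its values on the
part of the $i$th interval after $t_i+\varepsilon$, and use zero on
$(t_i,t_i+\varepsilon)$. This is a bounded linear filter, and its mean square
error tends to $\Gamma$ as $\varepsilon\to0$.

To show that $\Gamma\le\sigma^2$, take independent copies $(x_i,\eta_i,y_i,e_i)$,
$i\le n$, and put
$$
\tilde x=n^{-1/2}\sum_{i=1}^nS_{i\tau}x_i .
$$
Define $\tilde\eta$, $\tilde y$, $\tilde e$ in the same way. Then
$\tilde y=C\tilde x+\tilde\eta$, the noise $\tilde\eta\in V$ is independent of
$\tilde x$, and $\int M|\tilde e(t)|^2dt=\Gamma$. As $\tau\to\infty$ the shifts
tend weakly to zero, so $q_j(\tilde x)\to n^{-1}\sum_iq_j(x_i)$. Given
$\varepsilon>0$, the law of large numbers lets us choose $n$, and then $\tau$, so
that the event $\Omega=\{\tilde x\in G\}$ has probability at least
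$1-\varepsilon$.

Fix a filter $g$ and a time $t$. All our Gaussian variables are linear functions
of one finite-dimensional standard Gaussian vector. Split it orthogonally as
$\zeta'+\zeta''$, where $\zeta'$ generates the same $\sigma$-field as the
elements $P_tS_{i\tau}y_i$, $i\le n$. By independence of the copies,
$\tilde e(t)=\Lambda\tilde x(t)-M(\Lambda\tilde x(t)\mid\zeta')$, which is linear
in $\zeta''$. By causality,
$$
\Lambda\tilde x(t)-g(\tilde y)(t)=\tilde e(t)-u,
$$
where $u$ depends only on $\zeta'$. Let $\Omega_t$ be the intersection of $\Omega$
with its image under $\zeta''\mapsto-\zeta''$. Its probability is at least
$1-2\varepsilon$. Symmetry, the Cauchy--Bunyakovsky inequality and the Gaussian
bound $M|\tilde e(t)|^4\le3(M|\tilde e(t)|^2)^2$ give
$$
M|\tilde e(t)-u|^2\mathbf 1_\Omega\ge M|\tilde e(t)|^2\mathbf 1_{\Omega_t}
\ge(1-\sqrt{6\varepsilon})\,M|\tilde e(t)|^2 .
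$$
Integration in $t$ yields $\sigma^2(g)\ge(1-\sqrt{6\varepsilon})\Gamma$. This
proves \eqref{goal}.

The linear minimax filters thus form a nonempty convex set, compact in the weak
operator topology. Since $S_\tau G\subset G$, formula \eqref{affrisk} shows that
the commuting continuous linear maps $K\mapsto S_\tau^*KS_\tau$ preserve this
set. By the Markov--Kakutani theorem they have a common fixed point $K$. By
causality $KS_\tau y$ vanishes on $(0,\tau)$. Hence
$KS_\tau=S_\tau S_\tau^*KS_\tau=S_\tau K$.
\end{proof}

\subsection{Time-varying observations on a finite interval}

Let $\varphi'=0$ on $(0,T+9)$ and $\varphi(0)=x\in\R^2$. We observe the scalar
function $y(t)=H(t)\varphi(t)+\eta(t)$, where
$$
H(t)=\begin{cases}
0,&0<t<T,\\
H_1=(0.9,\ 0.2),&T<t<T+1,\\
H_2=(0.99,\ -0.02),&T+1<t<T+9,
\end{cases}
$$
the noise has zero mean, and $M\int\eta^2dt\le\delta^2=0.126$. We estimate
$\varphi_1(t)=x_1$ in $L^2(0,T+9)$. Put
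$$
\rho(x)=\int(x_1-H(t)x)^2dt
=Tx_1^2+(0.1x_1-0.2x_2)^2+8(0.01x_1+0.02x_2)^2 .
$$
This form has trace $\rho^*=T+0.054$. Let $x$ range over the ellipse
$G=\{\rho\le\rho^*\}$.

\begin{theorem}\label{causal}
In this problem $g(y)=y$ is a best affine filter. For all sufficiently large $T$
there is a filter $g(y)(t)=\phi(y(t))$, with $\phi$ continuous and piecewise
linear, whose error is strictly smaller.
\end{theorem}

\begin{proof}
The filter $y$ has squared error $\rho^*+\delta^2$. Let $x=\pm u_1\pm u_2$ with
independent fair signs, where $u_1,u_2$ are orthonormal eigenvectors of $\rho$.
Then $\rho(x)=\rho^*$ and $Mxx^*=I$. Let $\eta$ be independent of $x$ and equal
$0,\eta_1,\eta_2$ on the three intervals, where $(\eta_1,\eta_2)$ has zero mean
and the positive definite covariance
$$
\begin{pmatrix}0.05&0.013\\0.013&0.0095\end{pmatrix}.
$$
Its mean energy is $0.05+8\cdot0.0095=\delta^2$. For $y_j=H_jx+\eta_j$ we find
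$$
Mx_1y_1=My_1^2=My_1y_2=0.9,\qquad Mx_1y_2=My_2^2=0.99 .
$$
So $x_1-y_j$ has zero mean and is uncorrelated with $y_i$ for $i\le j$. On each of
the three intervals, $y$ is therefore the best affine estimate of $x_1$ from the
observations available. No affine filter has squared error below
$\rho^*+\delta^2$.

On $G$ we have $|x_1|\le a=(1+0.054/T)^{1/2}$. Let $p$ be the nearest point map
onto $[-a,a]$, and let $d$ be the distance to this interval. Put
$$
h(y)(t)=p(y(t))-y(t)+\theta y(t).
$$
We have $(x_1-u)(p(u)-u)\ge d(u)^2$ for real $u$. By Jensen's inequality,
\eqref{gain} holds with $\psi=\psi_0+\theta\chi$, where
\begin{align*}
\psi_0(x)&=d(H_1x)^2+8\,d(H_2x)^2,\\
\chi(x)&=\int(x_1-Hx)Hx\,dt-\delta^2
=0.1692x_1^2-0.0032x_1x_2-0.0432x_2^2-0.126 .
\end{align*}

Consider the points of $\partial G$ at which $\psi_0=0$. They satisfy
$|H_jx|\le a$ for $j=1,2$, so they remain bounded as $T\to\infty$. Every limit
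point has $|x_1|=1$ and $|H_jx|\le1$, which implies $|x_2|\le1/2$. At such a point
$\chi\ge0.0432-0.0016-0.0108>0$. Thus, for large $T$, the nonnegative function
$\psi_0$ has no zeros on the compact set $\partial G\cap\{\chi\le0\}$. It follows
that $\psi>0$ on $\partial G$ for small $\theta>0$. Lemma~\ref{pert} gives the
required filter $y+\varepsilon h(y)$.
\end{proof}

\end{document}
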